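# Can Convolutions Undo Skip Connections? The Width Price of Opening a Gate

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentiable architecture search (DARTS) trains a cell in which skip connections and convolutions are open together. It has been argued that opening a skip connection costs nothing, because a convolution can subtract what the connection adds. We determine how much width this subtraction needs, that is, how much wider a cell must be to compute exactly what its skip-free version computes. For softplus and ReLU, a factor of three suffices. For tanh and almost all gate values, the factor equals the number of nodes on the longest skip path that avoids the last node. The same holds for the sigmoid, up to one channel. So a generic supernet with $h$ nodes must be $h-1$ times wider than its deepest candidate in order to contain it. On a residual chain with equal gates, the factor drops to $\Theta(\sqrt{\log h}\,2^{\sqrt{2\log_2 h}})$, because such a chain frees a channel only by recomputing its content, as a reversible computer does. As a consequence, opening one skip gate can strictly increase the bi-level validation loss.

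## 1 Introduction

DARTS [1] searches for a network by placing several gated operations on every edge of a cell and optimizing the gates by gradient descent. The resulting supernet stands in for all candidate cells. It is natural to expect that it can compute whatever they can, and that opening one more gate only adds options.

Zhou et al. [2] turn this expectation into a design principle. Their Theorem 2(1) states that raising any gate reduces or preserves the validation loss of the trained cell, and it motivates the sparsity penalties of their method PR-DARTS. For a skip gate, the argument is that the parallel convolution can be retuned to cancel the added signal. Their standing assumption admits softplus and sigmoid activations alike.

This raises a quantitative question that, to our knowledge, has not been studied: *how many channels does a cell need in order to undo its own skip connections?*

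**Contributions.** We answer this question for the cell analyzed in [2]. The two activations named there behave very differently, as Table 1 shows.

| Activation | Gates | Width factor |
|---|---|---|
| softplus, ReLU, GELU, SiLU | a convolution beside each skip connection | at most $3$ |
| tanh, sigmoid | any skip gates, almost all convolution gates | exactly $\omega$ (up to one channel for sigmoid) |
| tanh, sigmoid | residual chain with equal gates | $\Theta\big(\sqrt{\log h}\,2^{\sqrt{2\log_2h}}\big)$ |

*Table 1: The price of undoing skip connections in a cell with $h$ nodes. Here $\omega$ counts the nodes on the longest skip path that avoids the last node.*

Our first contribution is the exact formula in the second row. It holds for every wiring of the skip connections, however small their gates are. The reason is that with generic gates, the channels along a skip path form a write-once memory.

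Our second contribution is the tight order in the third row. We prove that a sigmoidal residual network that computes a plain chain must play a pebble game. This holds for arbitrary weights, biases, depth and block sizes, even when features are stored in superposition.

Finally, we deduce that Theorem 2(1) of [2] fails for sigmoidal cells. Our lower bounds concern exact representation. We also show that approximation can be cheaper, but only with diverging weights.

## 2 Related Work

The dominance of skip connections in DARTS has been attributed to faster convergence [2], to unfair competition [3], and to the way architectures are read off the gates [4]. These works study what the search prefers. We study what the cell can still compute once the skip connections are open.

Residual networks were introduced as a reformulation of plain ones [5]. Mehmeti-Göpel and Wand [6] showed that the two families differ at equal size, and approximated a residual block by a plain block of twice the width. Mijoski and Karbevski [7] asked when a plain block can absorb a skip connection exactly. For ReLU and GELU, they showed that this generically fails at equal width but succeeds with one extra neuron per input coordinate. Both works remove skip connections, at a constant-factor cost. We treat the opposite direction, and obtain matching bounds that grow with depth.

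Our lower bounds start from the identifiability of tanh networks, proved generically by Fefferman [8] and in general by Vlačić and Bölcskei [9]. Lemma 1 below is a version of their result for normalized inputs, which we derive from Ax's theorem [10]. Identifiability says which neurons must be computed. It does not say how much room is needed to store them.

The reversible pebble game is due to Bennett [11], and Li and Vitányi [12] determined its space requirement on a path. For the parallel game on $n$ nodes, Blocki, Holman and Lee gave a strategy of cost $O(n2^{2\sqrt{\log_2n}})$ [13] and a lower bound of $n2^{(\sqrt2-o(1))\sqrt{\log_2n}}$ [14]. Their rules forbid erasing a whole run of pebbles in one step, which a residual layer can do. We also need a schedule that never falls behind the network it simulates. We therefore prove the two pebbling lemmas that we use. Their recursive use of checkpoints comes from this line of work.

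## 3 Theoretical Analysis for Skip Cancellation

We first define the quantity of interest, and then determine it for general cells.

### 3.1 Formulation of the Gated Cell

We follow [2]. An input is a matrix $X\in\mathbb R^{\bar m\times p}$ with $\|X\|_F=1$. A convolution is written $W\Phi(\cdot)$, where $\Phi$ extracts zero-padded patches of odd size with stride one. A cell of width $m$ has nodes $X^{(0)},\dots,X^{(h-1)}\in\mathbb R^{m\times p}$ and output $u$, given by

$$
\begin{aligned}
X^{(0)}&=\sigma\big(W^{(0)}\Phi(X)\big),\\
X^{(l)}&=\sum_{s<l}\Big(a_{sl}X^{(s)}+b_{sl}\,\sigma\big(W^{(l)}_s\Phi(X^{(s)})\big)\Big),\\
u&=\sum_{l=0}^{h-1}\langle U_l,X^{(l)}\rangle .
\end{aligned}\tag{1}
$$

We call $X^{(0)}$ the stem. The numbers $a_{sl}\ge0$ are the skip gates and $b_{sl}\ge0$ are the convolution gates. A scaling factor common to all convolutions can be absorbed into the weights, so we omit it.

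Let $\mathcal F_m(a,b)$ be the set of functions $X\mapsto u$ obtained as the weights vary. The *cancellation width* is

$$
M^\star=\min\{M:\ \mathcal F_m(0,b)\subseteq\mathcal F_M(a,b)\}.
$$

If skip connections could be cancelled for free, we would have $M^\star\le m$. Assumption 1 is in force throughout. Assumption 2 is used only for lower bounds.

**Assumption 1.** We have $h\ge3$, $\bar mp\ge2$, and $b_{l-1,l}>0$ for $1\le l\le h-1$.

**Assumption 2.** The activation $\sigma$ is $\tanh$ or the sigmoid $1/(1+e^{-z})$.

Assumption 1 says that consecutive nodes are joined by convolutions. This is the path that the depth regularizer of PR-DARTS rewards.

Our lower bounds use an explicit target. Take a skip-free cell of width $m$ with any gates satisfying Assumption 1, and choose its weights as follows:

- The stem has pre-activation $jX_{1,q}$ at channel $j$ and position $q$.
- Each edge $(l-1,l)$ has the identity kernel, and all other kernels are zero.
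- The output is the sum of the entries of the last node.

We call the resulting function an *$(m,h)$-witness*. For tanh and unit gates, it is $\sum_{j,q}\tanh^{\circ h}(jX_{1,q})$.

We also fix a great circle $\Gamma$ of inputs on which the coordinates $X_{1,1},\dots,X_{1,p}$ are nonzero, pairwise non-proportional functions. A generic great circle has this property. All our lower bounds hold even if the witness only has to be computed on $\Gamma$.

### 3.2 Analysis Results for General Cells

We begin with activations for which cancellation is cheap. The construction uses opposed pairs of neurons, a standard device that also appears in [7].

**Theorem 1.** Suppose that $\sigma(z)-\sigma(-z)=z$ for all $z$, and that $b_{sl}>0$ whenever $a_{sl}>0$. Then $M^\star\le3m$.

The proof is in Appendix C.1. Theorem 1 covers softplus, ReLU, GELU and SiLU. For these activations, the intuition of [2] is right up to a constant factor in width.

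A *skip path* is a sequence of nodes $l_1<\dots<l_w$ with all $a_{l_il_{i+1}}>0$. Let $\omega\ge1$ be the largest number of nodes on a skip path inside $\{0,\dots,h-2\}$.

**Theorem 2.**

1. For every activation and all gates, $M^\star\le m\omega+1$. If $\sigma(0)=0$, then $M^\star\le m\omega$.
2. Suppose Assumption 2 holds. Fix the skip gates and the set of edges that carry a convolution. For almost all positive values of the convolution gates, computing an $(m,h)$-witness on $\Gamma$ requires width at least $m\omega$. Hence
$$
M^\star=m\omega\ \text{ for tanh},\qquad M^\star\in\{m\omega,\ m\omega+1\}\ \text{ for the sigmoid}.
$$
3. Under Assumption 2, consider a cell with any number of nodes, in which consecutive nodes are joined by positive skip gates. For almost all convolution gates, it needs width at least $m(h-1)$ to compute an $(m,h)$-witness on $\Gamma$.

The proof is in Appendix C.2. Theorem 2 shows that the price depends on the length of the skip paths, and not on the number or size of the skip gates. Joining the stem to every node costs a factor of two. The same number of skip connections placed in series costs a factor of $h-1$, and by part 3 no extra depth reduces it.

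In the DARTS supernet, each pair $(a_{sl},b_{sl})$ ranges over an open triangle, because the softmax also includes the zero operation. Thus $\omega=h-1$. For almost all architecture parameters, a sigmoidal supernet must be $h-1$ times wider than its plain convolutional candidate in order to contain it.

## 4 Residual Chains and Reversible Computation

Theorem 2 leaves out a null set of gates, which contains important cases. A *residual chain* is a cell whose gates $a_{sl},b_{sl}$ are positive for $s=l-1$ and zero otherwise. It has *equal gates* if $a_{l-1,l}=\bar a$ and $b_{l-1,l}=\bar b$ for all $l$. Binary gates are the case $\bar a=\bar b=1$. Put

$$
\psi(h)=\sqrt{2\log_2h}\;\,2^{\sqrt{2\log_2h}} .
$$

**Theorem 3.** There is an absolute constant $c>0$ such that the following hold for residual chains.

1. For every activation and equal gates, $M^\star\le9m\psi(h)$.
2. Under Assumption 2, for all gates, computing an $(m,h)$-witness on $\Gamma$ requires width at least $cm\psi(h)$.

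In particular, $M^\star=\Theta(m\psi(h))$ for sigmoidal chains with equal gates.

The proof is in Appendix D.2. The factor $\psi(h)$ grows faster than every power of $\log h$ and more slowly than every power of $h$. Together, Theorems 2 and 3 show that the price is discontinuous in the gates when $h$ is large: an arbitrarily small perturbation of equal gates can raise it to $h-1$. We have not optimized $c$, so the lower bound of Theorem 3 is informative only at large depth.

That lower bound extends well beyond the cell. A *residual network* of dimension $D$ and depth $T$ is a recursion

$$
z_t=z_{t-1}+V_t\,\sigma(W_tz_{t-1}+c_t)\in\mathbb R^D\qquad(1\le t\le T).\tag{2}
$$

Each block may have any number of units. The entries of $z_0$ are affine combinations of the entries of $X$ and of units $\sigma(\langle w,X\rangle+c')$. The output is any affine function of $z_0,\dots,z_T$.

**Theorem 4.** Suppose Assumption 2 holds, and a residual network computes an $(m,h)$-witness on $\Gamma$. Then, for an absolute constant $c>0$,

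$$
DT\ge c\,mp\,h\,\psi(h)\qquad\text{and}\qquad D\ge\tfrac14\log_2(h-1).
$$

The proof is in Appendix D.1. A plain network computes the witness with dimension $mp$ and depth $h$. Theorem 4 shows that a residual network needs more by a factor of order $\psi(h)$, however it trades dimension for depth. It also shows that no fixed dimension suffices for all $h$.

## 5 Consequences for Architecture Search

We now pass to finite datasets and the squared loss used in [2].

**Corollary 1.** Suppose Assumption 2 holds, and $M\ge m$ is below the lower bound that Theorem 2(2) or Theorem 3(2) gives for the gates $(a,b)$. Draw training and validation samples independently and uniformly from $\Gamma$, and label them by the witness with gates $(0,b)$. Let each set have more samples than the width-$M$ cell has weights. Then almost surely, at width $M$:

1. With gates $(0,b)$, the minimum training loss is zero, and every minimizer has zero validation loss.
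2. With gates $(a,b)$, both losses are positive for every choice of weights.

The proof is in Appendix E. For example, take $h=3$ and $M=m$, and raise $a_{01}$ from zero to any $\epsilon>0$. Then $\omega=2$, and for almost all convolution gates the validation loss strictly increases. So Theorem 2(1) of [2] does not hold for the sigmoid. The example has more samples than weights, and it does not bear on the over-parameterized convergence theorem of [2].

The next result marks the limit of our lower bounds. It uses the familiar device of shrinking a signal into the linear range of the activation, as in [6].

**Proposition 1.** For tanh and the residual chain with unit gates, every function in $\mathcal F_m(0,b)$ can be approximated uniformly within $O(\epsilon^2)$ at width $4m$, with weights of size $O(1/\epsilon)$. The implied constants depend on the target.

The proof is in Appendix E. For this chain and $4m\le M<cm\psi(h)$, the training loss in Corollary 1 has infimum zero, but the infimum is not attained. The inner problem of the bi-level model then has no solution, and the weights diverge along every minimizing sequence.

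## 6 Conclusion

We determined the width that a cell needs to cancel its skip connections. For softplus and ReLU it is a constant factor. For sigmoidal activations it is set by the longest skip path when the gates are generic, and by reversible recomputation on a chain with equal gates. Quantitative approximation bounds under a weight constraint, and the effect of normalization layers, remain open.

## A Structure of the Appendix

Appendix B fixes notation and states three auxiliary lemmas. Appendices C, D and E prove the results of Sections 3, 4 and 5. Appendix F proves the auxiliary lemmas.

## B Notation and Preliminaries

### B.1 Conventions for the Upper Bounds

We write $Y^{(l)}$ for the nodes of the skip-free target. A *block* is a group of $m$ channels of the wider cell. Any linear map of the channels can be absorbed into a kernel or a readout. Channels that are not mentioned receive zero weights.

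At the cost of one channel, we may argue as if $\sigma(0)=0$. Indeed, suppose $\sigma(0)\ne0$, and add a channel whose incoming weights are all zero. At every node this channel is a constant, which is nonzero by Assumption 1. Subtracting it from the other channels replaces $\sigma$ by $\sigma-\sigma(0)$ in their recursion. Adding a suitable multiple of it restores the constant part of $Y^{(l)}$ whenever $Y^{(l)}$ is read.

### B.2 Neurons

Parametrize $\Gamma$ by an angle $\theta\in\mathbb R$, and let $\mathcal L=\operatorname{span}(1,\cos\theta,\sin\theta)$. Let $\mathcal V$ be the smallest linear space of functions that contains $\mathcal L$ and is closed under $z\mapsto\tanh z$. A *neuron* is a function $\tanh z$ with $z\in\mathcal V$ nonconstant. We identify $\nu$ with $-\nu$, fixing one representative of each pair.

**Lemma 1.** The functions $1,\cos\theta,\sin\theta$ and the neurons form a basis of $\mathcal V$.

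For a vector $z$ with entries in $\mathcal V$, let $[z]_\nu$ be the real vector of coefficients of $\nu$. We say that $\nu$ *occurs* in $z$ if $[z]_\nu\ne0$. We say that $\nu$ is *readable* from $z$ if $w^\top z-\nu$ is constant for some real vector $w$. In that case

$$
w^\top[z]_\nu=1,\qquad w^\top[z]_{\nu'}=0\quad\text{for every other neuron }\nu'.\tag{3}
$$

Under Assumption 2, $\sigma(z)=\sigma(0)+\mu\tanh(\mu z)$ with $\mu\in\{1,\frac12\}$. So each unit is either constant or equal to $\sigma(0)\pm\mu\nu$ for a single neuron $\nu$.

A witness consists of $mp$ chains of neurons, indexed by $i=(j,q)$:

$$
\nu_{i,0}=\tanh(\mu jX_{1,q}),\qquad \nu_{i,l}=\tanh(\gamma_l\nu_{i,l-1}+\delta_l)\quad(1\le l\le h-1),
$$

where $\gamma_l\ne0$. Its output is a constant plus a nonzero multiple of $\sum_i\nu_{i,h-1}$.

These neurons are distinct up to sign. If $\nu_{i,l}=\pm\nu_{i',l'}$, then the pre-activations agree up to sign. When $l,l'\ge1$, Lemma 1 gives $\nu_{i,l-1}=\pm\nu_{i',l'-1}$, and we descend. When exactly one of $l,l'$ is zero, Lemma 1 is contradicted. When both are zero, the choice of $\Gamma$ gives $i=i'$.

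Comparing pre-activations in the same way gives the following fact.

> **(★)** Let $l\ge1$. The neuron $\nu_{i,l}$ occurs in no unit whose pre-activation lies in $\mathcal L$. If it occurs in a unit whose pre-activation is an affine function of $z$, then $\nu_{i,l-1}$ is readable from $z$.

### B.3 Pebblings

A *pebbling* of the path $1,\dots,n$ is a sequence of subsets $P_0=\emptyset,P_1,\dots,P_T$ such that

$$
j\in P_t\,\triangle\,P_{t-1}\ \text{ and }\ j\ge2\quad\Longrightarrow\quad j-1\in P_{t-1}.\tag{4}
$$

Step $t$ leads from time $t-1$ to time $t$. A pebbling is *complete* if $n\in P_t$ for some $t$. A *stay* of duration $\Delta$ is a node together with a maximal interval $[t,t+\Delta)$ of times at which it is pebbled.

**Lemma 2.** Let $d\ge1$ and $n=2^{d(d+1)/2}$. There is a pebbling with $j\in P_j$ for all $j\le n$, whose stays on the nodes below $n$ split into at most $d2^d$ classes. Within each class, the stays are disjoint in time and have the same duration.

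**Lemma 3.** Every complete pebbling of a path with $N-1\ge1$ nodes satisfies $\sum_t|P_t|\ge2^{-15}N\psi(N)$.

## C Proofs of Results in Sec. 3

### C.1 Proof of Theorem 1

Use three blocks $A,B,C$, and let $v^{(l)}$ be the value of $A+B-C$ at node $l$. Give $A$ the stem weights of the target, so that $v^{(0)}=Y^{(0)}$.

On an edge with $b_{sl}>0$, put $\gamma=a_{sl}/b_{sl}$. Give the three blocks the pre-activations $W^{(l)}_s\Phi(v^{(s)})$, $-\gamma v^{(s)}$ and $\gamma v^{(s)}$. The edge then contributes

$$
a_{sl}v^{(s)}+b_{sl}\sigma\big(W^{(l)}_s\Phi(v^{(s)})\big)-b_{sl}\gamma v^{(s)}=b_{sl}\sigma\big(W^{(l)}_s\Phi(v^{(s)})\big)
$$

to $v^{(l)}$. The other edges contribute nothing. By induction, $v^{(l)}=Y^{(l)}$ for all $l$, and the readout can form the output of the target. ∎

### C.2 Proof of Theorem 2

**Step 1. Upper bound.** By Appendix B.1, assume $\sigma(0)=0$. For $l\le h-2$, let $\chi(l)\le\omega$ be the number of nodes on the longest skip path ending at $l$. Use $\omega$ blocks. Let the convolutions into node $l$, or the stem when $l=0$, write only to block $\chi(l)$.

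We claim that at node $l$, block $\chi(l)$ equals $Y^{(l)}$ and all higher blocks vanish. If $a_{sl}>0$, then $\chi(s)<\chi(l)$. So by induction the skip connections add nothing to block $\chi(l)$ or above. The convolution on edge $(s,l)$ reads $Y^{(s)}$ from block $\chi(s)$ and applies the kernel of the target. This proves the claim.

The convolutions into the last node write to block 1. Then $Y^{(h-1)}$ is the first block of $X^{(h-1)}-\sum_sa_{s,h-1}X^{(s)}$. The readout can therefore form $\sum_l\langle U_l,Y^{(l)}\rangle$, which proves part 1.

**Step 2. Rank cannot decrease along a skip path.** Consider a cell of width $M$ with any number of nodes. Regard the stem as a convolution into node 0 with gate 1. Let $\mathcal E_l$ be the set of convolutions $e$ whose end node is $l$ or is joined to $l$ by a skip path. Unrolling (1) gives

$$
X^{(l)}=\sum_{e\in\mathcal E_l}\pi_{e,l}\,b_e\,Z_e ,
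$$

where $Z_e$ is the array of units of $e$, and $\pi_{e,l}>0$ depends only on the skip gates.

For a finite set $J$ of neurons, let $C_l(J)$ be the $Mp\times|J|$ matrix with columns $[X^{(l)}]_\nu$, $\nu\in J$. Then

$$
C_l(J)=\mu\sum_{e\in\mathcal E_l}\pi_{e,l}\,b_e\,E_e(J),
$$

where $E_e(J)$ has entries in $\{0,\pm1\}$ and does not depend on $l$.

Every minor of $\sum_{e\in\mathcal E_l}x_eE_e(J)$ is a homogeneous integer polynomial in $x$. A nonzero homogeneous polynomial remains a nonzero polynomial in $b$ after the substitution $x_e=\pi_{e,l}b_e$, because at most one variable, that of the stem, is fixed, and its value is nonzero.

There are only countably many integer polynomials. Discard the zero sets in $b$ of all the nonzero polynomials that arise in this way. Their union is a null set that does not depend on $M$, $J$ or the weights.

For all remaining $b$, the rank of $C_l(J)$ is the largest rank of any linear combination of the $E_e(J)$ with $e\in\mathcal E_l$. If $a_{sl}>0$, then $\mathcal E_s\subseteq\mathcal E_l$. Hence

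$$
\operatorname{rank}C_s(J)\le\operatorname{rank}C_l(J).\tag{5}
$$

**Step 3. At most $Mp$ neurons are readable along a skip path.** Let $l_1<\dots<l_w$ be a skip path. Let $J_k$ be the set of neurons readable from at least one of the nodes $l_1,\dots,l_k$, with $J_0=\emptyset$. By (3), each column of $C_{l_k}(J_k)$ indexed by $J_k\setminus J_{k-1}$ lies outside the span of all the other columns. Together with (5), this gives

$$
\operatorname{rank}C_{l_k}(J_k)\ge\operatorname{rank}C_{l_{k-1}}(J_{k-1})+|J_k\setminus J_{k-1}| ,
$$

where the first term on the right is zero for $k=1$. Therefore $|J_w|\le\operatorname{rank}C_{l_w}(J_w)\le Mp$.

**Step 4. Counting the neurons of the witness.** Suppose the cell computes a witness on $\Gamma$. By Lemma 1, each $\nu_{i,h-1}$ occurs in some node $s_{h-1}$. By (★), $\nu_{i,h-2}$ is readable from an earlier node $s_{h-2}$, and in particular occurs there. Continuing gives nodes $s_0<\dots<s_{h-1}$ such that $\nu_{i,l}$ is readable from $s_l$ for $l\le h-2$.

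If the cell has $h$ nodes, then $s_l=l$. So $mp\,\omega$ distinct neurons are readable along a longest skip path in $\{0,\dots,h-2\}$, and Step 3 gives $M\ge m\omega$.

In part 3, all nodes lie on one skip path. At least $mp(h-1)$ neurons are readable along it, so $M\ge m(h-1)$. ∎

## D Proofs of Results in Sec. 4

### D.1 Proof of Theorem 4

**Step 1. From the network to pebblings.** An *epoch* of a neuron $\nu$ is a maximal interval of times on which $[z_t]_\nu$ is constant. For each chain $i$ and $1\le j\le h-2$, put $j\in P^i_t$ if $\nu_{i,j}$ is readable from $z_s$ at some time $s$ in its epoch containing $t$.

By (★), $\nu_{i,j}$ does not occur in $z_0$ for $j\ge1$. It is thus not readable during its first epoch, and $P^i_0=\emptyset$.

If the membership of $j$ changes at step $t$, then a new epoch begins. So $\nu_{i,j}$ occurs in a unit of block $t$, and by (★) the neuron $\nu_{i,j-1}$ is readable from $z_{t-1}$. This proves (4).

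Finally, $\nu_{i,h-1}$ occurs in the output, and hence in a unit of some block. So $\nu_{i,h-2}$ is readable at some time. Each $P^i$ is therefore a complete pebbling of a path with $h-2$ nodes.

**Step 2. There are at most $2D$ pebbles at any time.** Fix $t$. For each pebbled neuron $\nu$, choose a time $s(\nu)$ in its current epoch at which it is readable. Let $w_\nu$ be the corresponding vector in (3).

Consider first the neurons with $s(\nu)\le t$. If $s(\nu')\le s(\nu)\le t$, then the epoch of $\nu'$ contains $s(\nu)$. Hence

$$
w_\nu^\top[z_t]_{\nu'}=w_\nu^\top[z_{s(\nu)}]_{\nu'}=\mathbb 1[\nu=\nu'] .
$$

When these neurons are ordered by $s(\cdot)$, the matrix $(w_\nu^\top[z_t]_{\nu'})$ is triangular with unit diagonal. So their vectors $[z_t]_\nu\in\mathbb R^D$ are independent, and there are at most $D$ of them.

The same argument with time reversed applies to the neurons with $s(\nu)>t$. Thus $\sum_i|P^i_t|\le2D$.

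**Step 3. Conclusion.** Sum over $1\le t\le T$ and apply Lemma 3 to each chain. This gives

$$
2DT\ge2^{-15}mp\,(h-1)\,\psi(h-1).
$$

The first claim follows because $\psi(h)/\psi(h-1)$ is bounded for $h\ge3$.

For the second claim, serialize each step of one pebbling $P^i$. First make the placements, and then make the removals in decreasing order. Rule (4) is preserved, and at most $4D$ pebbles are present at once. By [12], a pebbling that changes one node per step and uses at most $S$ pebbles reaches no node beyond $2^S-1$. Hence $h-2\le2^{4D}-1$. ∎

### D.2 Proof of Theorem 3

For part 2, the vectors $z_t=\operatorname{vec}(X^{(t)})/\prod_{l=1}^ta_{l-1,l}$ satisfy (2) with $D=Mp$ and $T=h-1$. The claim follows from Theorem 4.

For part 1, assume $\sigma(0)=0$ by Appendix B.1. Take $d=\lceil\sqrt{2\log_2h}\,\rceil$, so that $2^{d(d+1)/2}\ge h$. We simulate the first $h-1$ steps of the pebbling in Lemma 2, with node $t$ of the cell playing the role of time $t$. By (4), these steps touch only the nodes $1,\dots,h-1$ of the path.

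One block receives the stem and is never written again. It holds $\bar a^{\,t}Y^{(0)}$ at time $t$. Each class of stays, of duration $\Delta$ say, receives two blocks $A$ and $B$. Its *register* is $R=A-\bar a^{\Delta}B$.

We maintain the following invariant. During a stay of node $j$ that began at time $t$, the register of its class equals $\bar a^{\,t'-t}Y^{(j)}$ at time $t'$. Outside the stays of the class, the register is zero.

Suppose node $j$ is placed or removed at some step. By (4) and the invariant, a known nonzero multiple of $Y^{(j-1)}$ is available at the previous time. The convolution can therefore add $\bar b\,\sigma(W^{(j)}_{j-1}\Phi(Y^{(j-1)}))=Y^{(j)}$ to a block. For a placement we add it to $A$, and for a removal we add it to $B$.

A removal comes exactly $\Delta$ steps after its placement. The two contributions to $R$ are then $\bar a^\Delta Y^{(j)}$ and $-\bar a^\Delta Y^{(j)}$, which cancel. No block is written twice in one step, because the stays of a class are disjoint. So the invariant holds.

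Since $l\in P_l$, the readout can recover $Y^{(l)}$ from node $l$. The total width is at most $m(2d2^d+1)+1\le9m\psi(h)$. ∎

## E Proofs of Results in Sec. 5

**Proof of Corollary 1.** We use a dimension count in the spirit of [15]. For either choice of gates, let $e(W,\theta)$ be the output of the cell minus the witness, where $W\in\mathbb R^r$ collects all weights. The function $e$ is analytic.

Suppose $e(W,\cdot)$ vanishes at $\theta_1,\dots,\theta_n$ but not identically. Then there are integers $j_i\ge0$ with

$$
\partial_\theta^{j_i}e(W,\theta_i)=0\ne\partial_\theta^{j_i+1}e(W,\theta_i)\qquad(1\le i\le n).
$$

For fixed $(j_i)$, the implicit function theorem shows that these conditions define an $r$-dimensional submanifold of $\mathbb R^{r+n}$. If $n>r$, its projection to $\mathbb R^n$ is null. There are countably many choices of $(j_i)$. So almost surely, any weights that fit either dataset exactly compute the witness on all of $\Gamma$.

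With gates $(0,b)$ such weights exist, since $M\ge m$. With gates $(a,b)$ they do not. Both claims follow. ∎

**Proof of Proposition 1.** Use four blocks $S,A_0,A_1,B$. The stem writes $Y^{(0)}$ to $S$. Let $y_0=Y^{(0)}$, and for $l\ge1$ let $y_l$ be the content of $A_{l\bmod2}$ at node $l$. Write $W_l$ for the kernel of the target on edge $(l-1,l)$. The convolution from node $l$ to node $l+1$ adds

- $\tanh(W_{l+1}\Phi(y_l))$ to $A_{(l+1)\bmod2}$;
- $\tanh(\epsilon y_l-B)$ to $B$;
- $\tanh(-W_l\Phi(B/\epsilon))$ to $A_{l\bmod2}$, if $l\ge1$.

The function $\tanh$ is odd and Lipschitz, and $\tanh z=z+O(z^3)$. Induction on $l\ge1$ therefore gives, at node $l$ and uniformly in $X$,

$$
y_l=Y^{(l)}+O(\epsilon^2),\qquad B=\epsilon Y^{(l-1)}+O(\epsilon^3),\qquad A_{(l+1)\bmod2}=O(\epsilon^2).
$$

The readout $\sum_l\langle U_l,y_l\rangle$ has the required accuracy. ∎

## F Proofs of Auxiliary Lemmas

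### F.1 Proof of Lemma 1

We use Ax's theorem [10, Theorem 3] in the following form. Let $F$ be a differential field of characteristic zero with constants $C$. Let $\zeta_1,\dots,\zeta_r\in F$, with $r\ge1$, be linearly independent over $\mathbb Q$ modulo $C$. Let $y_j\in F\setminus\{0\}$ satisfy $y_j'=\zeta_j'y_j$. Then $C(\zeta,y)$ has transcendence degree at least $r+1$ over $C$. We take $F$ to be the fraction field of the real analytic functions on $\mathbb R$, so that $C=\mathbb R$.

The listed functions span $\mathcal V$ by definition. For independence, enlarge any finite set of neurons to a finite set $\nu_i=\tanh z_i$, $1\le i\le n$, with every $z_i\in\mathcal L+\operatorname{span}(\nu_1,\dots,\nu_n)$ and $z_i\ne\pm z_{i'}$ for $i\ne i'$.

The functions $2z_i$ generate a free abelian group modulo constants. Choose a basis $\zeta_1,\dots,\zeta_r$ of it consisting of integer combinations of the $2z_i$, and put $y_j=e^{\zeta_j}$. Then

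$$
\nu_i=1-\frac{2}{1+c_i\,y^{k_i}},\qquad c_i>0,\quad k_i\in\mathbb Z^r\setminus\{0\}.
$$

Let $K=\mathbb R(\cos\theta,\sin\theta)$, which has transcendence degree one. The field $K(y)$ contains every $\nu_i$, and hence every $\zeta_j$. By Ax's theorem, $y_1,\dots,y_r$ are algebraically independent over $K$.

A relation $\sum_i\lambda_i\nu_i=g$, with real $\lambda_i$ and $g\in\mathcal L$, is therefore an identity in the indeterminates $y$. Choose $w\in\mathbb Z^r$ not orthogonal to any nonzero vector among the $k_i$ and $k_i\pm k_{i'}$, and substitute $y_j=x^{w_j}$. After changing the signs of some neurons, all $n_i=\langle w,k_i\rangle$ are positive. The pairs $(c_i,n_i)$ are distinct, and $\sum_i\lambda_i/(1+c_ix^{n_i})$ does not depend on $x$.

If some $\lambda_i\ne0$, choose such an $i$ with $n_i$ largest. The complex number with modulus $c_i^{-1/n_i}$ and argument $\pi/n_i$ is a pole of that term, and of no other term with nonzero coefficient. This is a contradiction. So all $\lambda_i$ vanish, and $g=0$. ∎

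### F.2 Proof of Lemma 2

Let $\ell_0=1$ and $\ell_r=2^r\ell_{r-1}$, so that $\ell_d=n$. Regard node 0 as always pebbled. We define a *call* of level $r$ with base $x$ and start time $t$.

- It requires $x$ to be pebbled at times $t,\dots,t+2\ell_r-2$, and the nodes strictly between $x$ and $x+\ell_r$ to be empty at time $t$.
- It toggles $x+\ell_r$ at step $t+\ell_r$.
- Otherwise it touches only the nodes in between, and leaves them empty from time $t+2\ell_r-1$ on.

A call of level 0 is a single toggle. For $r\ge1$, put $q=2^r$ and $\ell=\ell_{r-1}$. The call makes $2q-1$ subcalls of level $r-1$, with start times $t,t+\ell,\dots,t+(2q-2)\ell$ and bases

$$
x,\ x+\ell,\ \dots,\ x+(q-1)\ell,\ x+(q-2)\ell,\ \dots,\ x .
$$

For $1\le i<q$, the checkpoint $x+i\ell$ is then pebbled during $[t+i\ell,\ t+(2q-i)\ell)$. This interval covers the times required by the subcalls based at it. Two subcalls with the same base start at least $2\ell$ apart, so they do not interfere. The middle subcall toggles $x+\ell_r$ at step $t+\ell_r$, and all subcalls finish by time $t+2\ell_r-1$. So the call has the stated properties.

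Run one call of level $d$ with $x=t=0$. By induction on the level, the first $q$ subcalls place each node $j$ at step $j$. Thus $j\in P_j$.

Say that a call is active during $[t,t+2\ell_r)$. Each call has at most two active subcalls at once, so at most $2^{d-r}$ calls of level $r$ are active at any time.

Every stay below $n$ is the $i$-th checkpoint of a call of some level $r$, and its duration depends only on $(r,i)$. At most $2^{d-r}$ stays of one type overlap. Assigning them greedily in order of start time splits them into at most $2^{d-r}$ classes of disjoint stays. The total number of classes is at most $\sum_{r=1}^d(2^r-1)2^{d-r}\le d2^d$. ∎

### F.3 Proof of Lemma 3

Let $n=N-1$. The *excess* of a pebbling is $\mathrm{ex}=\sum_t(|P_t|-1)_+$. A *round trip* is a complete pebbling with $P_T=\emptyset$. Let $R(N)$ be the least excess of a round trip on $N-1$ nodes, with $R(1)=0$.

Let $f_j$ be the first time at which $j$ is pebbled. By (4), $f_1<\dots<f_n$. For $j\ge3$, either $j-1$ and $j$ are both pebbled at time $f_j$, or $j-1$ is removed at step $f_j$. In the second case, $j-2$ and $j-1$ are both pebbled at time $f_j-1$. Each time serves at most two values of $j$, so

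$$
R(N)\ge(N-3)/2.\tag{6}
$$

**Step 1. Decomposition.** We claim that every complete pebbling admits positive integers $N_0,\dots,N_I$ with sum $N$ such that

$$
\mathrm{ex}\ge\sum_{i=0}^I\big(\varepsilon R(N_i)+(i-1)_+N_i\big),\tag{7}
$$

where $\varepsilon=1$ in general and $\varepsilon=2$ for a round trip.

We partition $\{0,\dots,n\}$ into intervals from right to left, starting with right end $y=n$. Given $y\ge1$, let $x\in[0,y]$ be least such that $(x,y]$ is empty at some time in $[f_y,f_n]$. The choice $x=y$ always qualifies. Take the interval $[x,y]$, and continue from $x-1$ if $x\ge1$. If $y=0$, take $\{0\}$. Number the intervals $B_i=[x_i,y_i]$ from the left, starting at $i=0$, and let $N_i=|B_i|$.

If $N_i\ge2$, the restriction to $(x_i,y_i]$, up to its chosen empty time, is a round trip on $N_i-1$ nodes. Suppose the whole pebbling is a round trip. By (4), the last time at which $j-1$ is pebbled is no earlier than the last time at which $j$ is pebbled. So $y_i$ is pebbled at or after time $f_n$, and the restriction contains a second round trip after the empty time. In either case,

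$$
\sum_t(|P_t\cap B_i|-1)_+\ge\varepsilon R(N_i).\tag{8}
$$

For $i\ge1$, the minimality of $x_i$ shows that $B_i$ contains a pebble at every time in $[f_{y_i},f_n]$. Let $n_t$ count the intervals that meet $P_t$. If $j\in B_i$ with $i\ge1$, then $B_1,\dots,B_i$ all meet $P_{f_j}$, so $n_{f_j}\ge i$. The times $f_j$ are distinct, and

$$
(|P_t|-1)_+=\sum_i(|P_t\cap B_i|-1)_++(n_t-1)_+ .
$$

Summing over $t$ and using (8) proves (7).

**Step 2. Solving the recursion.** For integers $d\ge0$, define

$$
G_d(S)=\frac{2^{1+2d-d(d+1)/2}}{d!}\,\big(S+2^{d+1}-2\big)_+^d,
$$

where $x_+^0=\mathbb 1[x>0]$. We claim that $SN-R(N)\le G_d(S)$ for all $N\ge1$ and all real $S\le2^{d-1}$. For $d=0$, this follows from (6) and $R\ge0$.

Let $d\ge1$, and let $N_0,\dots,N_I$ be any positive integers with sum $N$. Put $S_i=(S-(i-1)_+)/2$, which is at most $2^{d-2}$. The induction hypothesis and the monotonicity of $G_{d-1}$ give

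$$
\begin{aligned}
SN-\sum_i\big(2R(N_i)+(i-1)_+N_i\big)&=2\sum_i\big(S_iN_i-R(N_i)\big)\\
&\le2\sum_{i\ge0}G_{d-1}\Big(\frac{S+1-i}2\Big)\\
&\le2\int_{-1}^\infty G_{d-1}\Big(\frac{S+1-x}2\Big)\,dx=G_d(S).
\end{aligned}\tag{9}
$$

Applying (7) to an optimal round trip proves the claim. For $N=1$, take $I=0$ and $N_0=1$.

**Step 3. Choosing the depth of the recursion.** For any complete pebbling and any $d\ge1$, (7) and (9) with $S=2^{d-1}$ give

$$
2\,\mathrm{ex}\ge2^{d-1}N-G_d(2^{d-1}).
$$

Using $2^{d-1}+2^{d+1}\le2^{d+2}$ and $d!\ge(d/e)^d$, we obtain

$$
\log_2G_d(2^{d-1})\le d^2/2-d\log_2d+6d .
$$

Let $k=\sqrt{2\log_2N}$, so that $\psi(N)=k2^k$. Suppose first that $k\ge10$, and take $d=\lfloor k+\log_2k-7\rfloor$. Then $d\ge k/2$. Since $(d^2-k^2)/2\le d(d-k)$,

$$
\log_2\frac{G_d(2^{d-1})}{N}\le d\,(d-k-\log_2k+7)\le0 .
$$

Hence $\sum_t|P_t|\ge\mathrm{ex}\ge2^{d-3}N\ge2^{-11}N\psi(N)$.

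If $k<10$, then $\psi(N)<2^{14}$. In this case $\sum_t|P_t|\ge n\ge N/2\ge2^{-15}N\psi(N)$. ∎
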